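# Misguided Learning Converges for Every Discount Factor and Any Number of Stable Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

Heidhues, Kőszegi and Strack (2018) prove that an overconfident Bayesian's beliefs about an external fundamental converge if there is a unique stable belief and either the agent is myopic or output is linear in the fundamental. We remove all of these conditions at once. For every discount factor below one and every full-support prior, beliefs converge almost surely to a single stable belief, even if stable beliefs form a continuum. We do not need the identifiability or normality assumptions through which later work handles multiple steady states. We also find the speed of convergence: if the slope of the feedback loop at the limit is $\lambda<1$, the distance to the limit is $t^{-\min\{1/2,\,1-\lambda\}+o(1)}$, and limits with $\lambda>1$ have probability zero. Finally, we show that the model's monotonicity assumption cannot be dropped, even for a myopic agent with a unique stable belief.

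## 1 Introduction

An agent who overrates his ability blames disappointing outcomes on his environment. He then adapts his behavior to that environment, which changes the outcomes he sees next. Heidhues, Kőszegi and Strack (2018), henceforth HKS, describe the long-run consequences of this loop through *stable beliefs*, at which the agent is on average no longer surprised. Their convergence theorem justifies this focus when the agent is myopic and the stable belief is unique. A second theorem allows a forward-looking agent, but it keeps uniqueness and requires output to be linear in the unknown fundamental, which excludes their leading example.

Later work follows two routes. Iterated elimination of beliefs gives convergence when a single belief survives, so it cannot handle several stable beliefs. Stochastic approximation can handle several, but it needs a one-dimensional summary of the posterior, or a unique best-fitting state for every mix of past actions. Neither property holds in general in the HKS model. The posterior can have distant peaks, and a patient agent may experiment in order to tell them apart.

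In this paper, we show that beliefs converge regardless. We describe the model in Section 2. In Section 3, we establish almost sure convergence without myopia, linearity, or uniqueness (Theorem 1). We then determine the speed of convergence (Theorem 2), a question HKS explicitly leave open. In Section 4, we show that convergence fails without their monotonicity assumption (Proposition 1). We discuss related work in Section 5 and conclude in Section 6. All proofs are in the Appendix.

## 2 Learning Environment

### 2.1 Setup

The model is that of HKS, whose results we number as in their April 2017 version. In period $t=1,2,\dots$ the agent chooses $e_t$ from a closed interval $E$ and observes
$$q_t=Q(e_t,A,\Phi)+\epsilon_t .$$
Here $A$ is his ability, and the fundamental $\Phi$ lies in an open interval $\Theta$. Both $E$ and $\Theta$ may be unbounded. The agent is certain that his ability is $\tilde a>A$, and we write $\tilde Q(e,\phi)=Q(e,\tilde a,\phi)$.

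The function $Q$ is $C^2$, with $Q_{ee}<0$ and $Q_a,Q_\phi,Q_{e\phi}>0$ for $a\in[A,\tilde a]$. For each $\phi$, the function $\tilde Q(\cdot,\phi)$ has an interior maximizer $e^*(\phi)$. It follows that $e^*$ is $C^1$ and strictly increasing. The shocks are i.i.d. with mean zero and a positive density $f$ satisfying $-\kappa\le(\log f)''<0$.

The agent's prior $\pi_0$ is any probability measure with full support on $\Theta$, and $\pi_t$ is his posterior after $t$ observations. A strategy maps output histories measurably to actions. It is *optimal* for the discount factor $\beta\in[0,1)$ if it maximizes subjectively expected discounted output after every history of length $t\ge1$. The myopic agent has $\beta=0$. We write $\mathbb P,\mathbb E$ for the true law given $\Phi$, and $\tilde{\mathbb P},\tilde{\mathbb E}$ for the agent's subjective law.

We keep the monotonicity assumption of HKS.

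**Assumption 1.** $Q_{ea}\le0$.

### 2.2 Preliminaries

Define the average surprise and its value at the subjectively optimal action by
$$m(e,\phi)=Q(e,A,\Phi)-\tilde Q(e,\phi),\qquad \Gamma(\phi)=m(e^*(\phi),\phi).$$
The stable beliefs are the Dirac measures $\delta_x$ with $x\in Z=\{\phi\in\Theta:\Gamma(\phi)=0\}$. They correspond to the pure Berk–Nash equilibria of Esponda and Pouzo (2016).

**Assumption 2.**

(i) $0<\underline\kappa\le\tilde Q_\phi\le\overline\kappa<\infty$.

(ii) There is $\phi_*\in\Theta$ with $m(e,\phi_*)\ge0$ for all $e$.

(iii) If $Z$ has nonempty interior, then $\tilde Q$ is $C^3$.

HKS also impose (i). Part (ii) follows from their bound $Q_a\le\overline\kappa_a$ whenever $\Theta$ contains $\Phi-(\tilde a-A)\overline\kappa_a/\underline\kappa$, a point that their proof also treats as a possible state (their Lemmas 5 and 10). Part (iii) is vacuous when the stable belief is unique. We do not need their bounds on $Q_e$ and $Q_{\phi\phi}$.

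We measure distances between beliefs by the quadratic Wasserstein metric $W$. In particular, $W(\pi,\delta_x)^2=\int(\phi-x)^2d\pi$.

### 2.3 Examples

**Example 1: Loss function.** The leading example of HKS is $Q=a+\phi-L(e-\phi)$ on $E=\Theta=\mathbb R$, where $L$ is symmetric, $L''>0$, and $\sup|L'|<1$. It satisfies both assumptions. As HKS note, their theorem for forward-looking agents does not cover it.

**Example 2: Two projects.** Let $E=[0,1]$, $\Theta=(-3,4)$, $A=-1$, $\tilde a=0$, and let the noise be standard normal. Call a smooth cost function $c(\cdot)$ *$\zeta$-flat* if $c''>0$, $|c'|\le\zeta$ on $[\zeta,1-\zeta]$, and $-c'(0)=c'(1)=10^4$. Set
$$Q=(1-e)(k_0a-2^{-\phi})+e\,(k_1a+2^{9+\phi}-513)-c(e),$$
with $k_0=4-2^{-\Phi}$ and $k_1=512(2^\Phi-4)$. Both assumptions hold for $\Phi$ slightly above $2$, and
$$m(e,\phi)=(1-e)(2^{-\phi}-4)+512\,e\,(4-2^\phi).$$
For small $\zeta$, there are stable beliefs near $-2$, $0$, and $2$. Moreover, if the actions $0$ and $1$ are used in the ratio $512^2:1$, the two states $\pm\log_2(2+\sqrt3)$ both fit best. Thus uniqueness and identifiability both fail.

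## 3 Convergence

### 3.1 Convergence under Optimal Actions

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. For every $\beta\in[0,1)$, every full-support prior, and every optimal strategy, there is a random variable $\phi_\infty$ with values in $Z$ such that, almost surely,*
$$W(\pi_t,\delta_{\phi_\infty})\to0\qquad\text{and}\qquad e_t\to e^*(\phi_\infty).$$

The proof uses only one consequence of optimality: the agent weakly prefers his plan to repeating any fixed action forever.

Two obstacles arise. First, HKS translate bounds on beliefs into bounds on actions, and this translation is unavailable for an agent who experiments. Second, a belief with several peaks can jump over a stable belief, so the sign of $\Gamma$ does not by itself confine the process. We proceed in six steps.

*Step 1.* We recover the translation locally. If the belief lies on a short enough interval $[u,v]$, even a patient agent acts within $[e^*(u),e^*(v)]$.

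*Step 2.* We deal with intervals of stable beliefs. Inside such an interval, the agent's forecasts are so accurate that the true and subjective laws of the entire future are close. Because he expects his beliefs to converge, they are likely to do so.

*Step 3.* We show that no dispersed belief is sure to recur. A one-dimensional Sperner argument finds a short piece of its support toward which the evidence points from both sides. By Step 1, this piece traps the posterior with positive probability.

*Step 4.* We deduce that dispersed beliefs occur in a vanishing fraction of periods. Otherwise, time averages would produce a stationary process of dispersed beliefs, and Poincaré recurrence would contradict Step 3.

*Step 5.* Substantial experiments are therefore too rare to offset systematic evidence. If beliefs repeatedly concentrate at a state with a negative average surprise, all higher states are eventually ruled out. The reverse holds for a positive surprise.

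*Step 6.* It follows that every state at which beliefs repeatedly concentrate is stable. The process can leave the lowest such state only gradually, and hence only through an interval of stable beliefs. Step 2 completes the proof.

### 3.2 Speed of Convergence

For $x\in Z$, let
$$\lambda(x)=1+\frac{\Gamma'(x)}{\tilde Q_\phi(e^*(x),x)}=\frac{m_e(e^*(x),x)\,e^{*\prime}(x)}{\tilde Q_\phi(e^*(x),x)}>0 .$$
This is the slope of the map that sends a point belief to the state that best explains the output it induces.

**Theorem 2.** *In the setting of Theorem 1, suppose that $\pi_0$ has a positive continuous density and that $(\log f)''$ is continuous. Then $\lambda(\phi_\infty)\le1$ almost surely. Moreover, almost surely on the event $\lambda(\phi_\infty)<1$,*
$$\lim_{t\to\infty}\frac{\log W(\pi_t,\delta_{\phi_\infty})}{\log t}=-\min\Big\{\frac12,\;1-\lambda(\phi_\infty)\Big\}.$$

Given the limit, the exponent does not depend on patience. In Example 1, $\lambda(\phi_\infty)=L'(\Phi-\phi_\infty)$. The exponent therefore falls below its usual value of $1/2$ exactly when the marginal loss from the agent's long-run mistake exceeds $1/2$.

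## 4 When Learning Does Not Converge

Since Theorem 1 dispenses with so much, one might suspect that Assumption 1 is unnecessary too. It cannot be dropped.

**Proposition 1.** *There is an environment with normal noise, a myopic agent, and a unique stable belief $\delta_p$ that satisfies all our conditions except Assumption 1 and has the following property. There is a neighborhood $U$ of $p$ such that, for every $\eta>0$, some prior with a smooth, bounded, positive density gives $\mathbb P[\pi_t(U)\to0]\ge1-\eta$.*

In the example, the agent almost always devotes himself to one of two projects. Under either project, the stable belief fits worse than the average of a lower and a higher state, so it is ruled out.

## 5 Related Literature

The closest results are Theorems 1 and 2 of HKS. We use their expected log-likelihood, their martingale approach to a uniform law of large numbers, and their idea of examining extreme long-run beliefs.

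Frick, Iijima and Ishii (2023) obtain global convergence in general environments when iterated elimination of dominated states leaves one state. Esponda and Pouzo (2025) show that limit actions are Berk–Nash rationalizable, which gives convergence when only one action is. Every stable belief survives such procedures.

Heidhues, Kőszegi and Strack (2021) allow several steady states and rule out unstable ones, in models where the posterior has a one-dimensional summary statistic. Esponda, Pouzo and Yamamoto (2021) describe learning with finitely many actions through action frequencies, a device we use in Step 6. Their convergence result for one-dimensional models assumes a unique best-fitting state for each action frequency. Example 2 has neither property.

Kaji, Kandori and Yamamoto (2026) study a forward-looking agent in a correctly specified Gaussian regression. They show that optimal experimentation is of second order near regular equilibria and deduce local persistence of wrong beliefs. Step 1 is related in spirit, as is the observation of Radner and Stiglitz (1984) that a little information has negligible value. Our bound holds for beliefs of arbitrary shape.

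Several other tools are borrowed. Pushing beliefs into an absorbing region by a finite run of signals is familiar from Frick, Iijima and Ishii (2023) and Fudenberg, Lanzani and Strack (2021). Step 2 uses the chain rule for relative entropy, as Gossner (2011) does for reputations. Step 4 uses the Krylov–Bogolyubov construction. The threshold $1/2$ in Theorem 2 and the avoidance of unstable points are classical in stochastic approximation (Chung, 1954; Pemantle, 1990); the work here lies in reducing the posterior to such a recursion. To our knowledge, the use of recurrence to derive concentration without identifiability is new.

## 6 Conclusion

Stable beliefs describe the long run of the HKS model whether or not the agent experiments, and however many stable beliefs there are. Two boundary cases remain open. We do not determine the speed of convergence when $\lambda(\phi_\infty)=1$, and we do not know whether the third derivative in Assumption 2(iii) is needed.

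## References

Berk, R. H. (1966), "Limiting Behavior of Posterior Distributions when the Model Is Incorrect," *Annals of Mathematical Statistics*, 37, 51–58.

Chung, K. L. (1954), "On a Stochastic Approximation Method," *Annals of Mathematical Statistics*, 25, 463–483.

Esponda, I. and D. Pouzo (2016), "Berk–Nash Equilibrium: A Framework for Modeling Agents with Misspecified Models," *Econometrica*, 84, 1093–1130.

Esponda, I. and D. Pouzo (2025), "Berk–Nash Rationalizability," arXiv:2505.20708.

Esponda, I., D. Pouzo and Y. Yamamoto (2021), "Asymptotic Behavior of Bayesian Learners with Misspecified Models," *Journal of Economic Theory*, 195, 105260.

Frick, M., R. Iijima and Y. Ishii (2023), "Belief Convergence under Misspecified Learning: A Martingale Approach," *Review of Economic Studies*, 90, 781–814.

Fudenberg, D., G. Lanzani and P. Strack (2021), "Limit Points of Endogenous Misspecified Learning," *Econometrica*, 89, 1065–1098.

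Gossner, O. (2011), "Simple Bounds on the Value of a Reputation," *Econometrica*, 79, 1627–1641.

Heidhues, P., B. Kőszegi and P. Strack (2018), "Unrealistic Expectations and Misguided Learning," *Econometrica*, 86, 1159–1214.

Heidhues, P., B. Kőszegi and P. Strack (2021), "Convergence in Models of Misspecified Learning," *Theoretical Economics*, 16, 73–99.

Kaji, T., M. Kandori and Y. Yamamoto (2026), "Persistent Misperception with Correctly Specified Models, Part II: Rational Under-learning," arXiv:2611.39027.

Pemantle, R. (1990), "Nonconvergence to Unstable Points in Urn Models and Stochastic Approximations," *Annals of Probability*, 18, 698–712.

Radner, R. and J. E. Stiglitz (1984), "A Nonconcavity in the Value of Information," in M. Boyer and R. Kihlstrom, eds., *Bayesian Models in Economic Theory*, Elsevier.

## A Proofs

### A.1 Auxiliary Results

**Notation.** Let $I=[\phi_*,\Phi]$. Each $m(e,\cdot)$ is strictly decreasing and has its zero in $I$. Fix a compact interval $I'\subset\Theta$ with $I$ in its interior.

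Let $\mathcal P$ be the set of beliefs with a finite second moment, with metric $W$. Let $\Delta(I)$ be the compact set of beliefs on $I$, and put $d(\pi)^2=\int\operatorname{dist}(\phi,I)^2d\pi$. Since $f$ has exponential tails and $\tilde Q_\phi\ge\underline\kappa$, the function $\phi^2f(q-\tilde Q(e,\phi))$ is bounded in $\phi$, locally uniformly in $(e,q)$. Hence $\pi_t\in\mathcal P$ for $t\ge1$, and Bayesian updating is a continuous map from $\mathcal P\times E\times\mathbb R$ to $\mathcal P$.

The filtration $(\mathcal F_t)$ is such that $e_{t+1}$ is $\mathcal F_t$-measurable and $\epsilon_{t+1}$ is independent of $\mathcal F_t$. Constants $c,C>0$ may change from line to line, but they do not depend on the date or the history.

**Noise.** Let $g=(\log f)'$. The bound on $g'$ gives
$$\frac{f(x-b)^2}{f(x)}\le e^{\kappa b^2}f(x-2b),\qquad f(x)e^{bg(x)}\le e^{\kappa b^2/2}f(x+b).$$
Integrating these, and using $f'=fg$, we obtain
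$$\chi^2\big(f(\cdot-b)\,\|\,f\big)\le e^{\kappa b^2}-1,\qquad \mathbb E\,e^{bg(\epsilon)}<\infty,\qquad\|f(\cdot-b)-f\|_1\le C|b|.\tag{1}$$

By Lemma 1 of HKS, $\mathcal L(x)=\mathbb E\log f(x+\epsilon)$ has $\mathcal L''<0$ and is maximized at $0$. Its second derivative is continuous, being a convolution of a bounded and an integrable function. Put $K(e,\phi)=\mathcal L(m(e,\phi))$. Then $K_\phi$ has the sign of $m$, so $K(e,\cdot)$ is strictly single-peaked.

**Martingales.** If a martingale starts at zero and its increments have second moments at most $C$, the Hájek–Rényi inequality gives
$$\mathbb P\big[|M_n|>N+\eta n\text{ for some }n\big]\le\sum_{n\ge1}\frac{C}{(N+\eta n)^2}\le\frac C{\eta N}.\tag{2}$$
We use Lévy's zero–one law in the following form: up to a null set, an event $G\in\mathcal F_\infty$ occurs whenever $\mathbb P[G\mid\mathcal F_t]\ge1/2$ for infinitely many $t$.

**Lemma 1 (Single crossing).** *The function $m(\cdot,\phi)$ is nondecreasing for $\phi\le\Phi$ and strictly increasing for $\phi<\Phi$. If $x<y\le\Phi$, $e<e'$, and $K(e,y)\ge K(e,x)$, then $K(e',y)>K(e',x)$.*

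*Proof.* The first claim follows from $m_e=Q_e(e,A,\Phi)-Q_e(e,\tilde a,\phi)$ and $Q_{ea}\le0<Q_{e\phi}$. For the second, $K(e,y)\ge K(e,x)$ forces $m(e,x)>0$, so $K(e',x)<K(e,x)$. If $m(e',y)\ge0$, then $K(e',\cdot)$ is strictly increasing on $[x,y]$. Otherwise $m(e,y)\le m(e',y)<0$, and so $K(e',y)\ge K(e,y)\ge K(e,x)>K(e',x)$. ∎

Let $\ell_n(\phi)=\sum_{s\le n}\log f(q_s-\tilde Q(e_s,\phi))$. The next two lemmas hold for arbitrary adapted actions and do not use Assumption 1.

**Lemma 2 (Uniform law of large numbers).** *For every bounded interval $J\subset\Theta$ and every $\eta>0$, there is $N$, independent of the action process, such that with probability at least $1-\eta$,*
$$\sup_{\phi\in J}\Big|\ell_n(\phi)-\sum_{s\le n}K(e_s,\phi)\Big|\le N+\eta n\quad\text{for all }n.$$
*The same holds, conditionally on $\mathcal F_t$, for the observations after date $t$. In particular, the supremum is almost surely $o(n)$.*

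*Proof.* The function $m$ is bounded on $E\times J$, and $|\log f(x)|\le C(1+x^2)$. For fixed $\phi$, the difference is therefore a martingale to which (2) applies. As a function of $\phi$, it has Lipschitz constant at most $C\sum_{s\le n}(1+|\epsilon_s|)$. By (2), this constant is at most $N'+C'n$ for all $n$ with probability $1-\eta/2$, for suitable $N'$ and $C'$. Now apply (2) at each point of a finite grid with mesh $\eta/(2C')$. ∎

**Lemma 3 (Tails).** *Almost surely, for every $\gamma>0$, the integral of $1+\phi^2$ over $\{\operatorname{dist}(\phi,I)\ge2\gamma\}$ under $\pi_t$ vanishes exponentially. In particular, $d(\pi_t)\to0$.*

*Proof.* We treat the upper tail; the lower one is symmetric. Take $\gamma$ small. For $\psi\in[\Phi,\Phi+\gamma]$ and $\phi\ge\Phi+2\gamma$, concavity of $\mathcal L$ gives
$$K(e,\psi)-K(e,\phi)\ge\mathcal L(0)-\mathcal L(-\underline\kappa\gamma)>0\quad\text{for all }e.$$
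For $\phi\ge\Phi+M/\underline\kappa$ we have $m\le-M$, and hence
$$\ell_t'(\phi)\le\sum_{s\le t}\big[\overline\kappa\,g(\epsilon_s-M)^--\underline\kappa\,g(\epsilon_s-M)^+\big].$$
For large $M$, these i.i.d. summands have negative mean by monotone convergence.

Use Lemma 2 up to $\Phi+M/\underline\kappa$ and the strong law beyond it. For large $t$ we obtain $\ell_t(\phi)-\ell_t(\psi)\le-ct(\phi-\Phi)$ for all $\phi\ge\Phi+2\gamma$ and $\psi\in[\Phi,\Phi+\gamma]$. The claim follows because $\pi_0([\Phi,\Phi+\gamma])>0$. ∎

### A.2 Main Results

#### A.2.1 Proof of Theorem 1

Define the regret
$$r(e,\phi)=\tilde Q(e^*(\phi),\phi)-\tilde Q(e,\phi)\ge0,$$
which is convex in $e$ and $\overline\kappa$-Lipschitz in $\phi$. Put $r(e,\pi)=\int r(e,\phi)\,d\pi$ and $R(\pi)=\inf_e r(e,\pi)$.

An optimal plan has discounted regret at most $R(\pi_t)/(1-\beta)$, since the agent could repeat a fixed action. Its expected regret in period $t+k+1$ is at least $\tilde{\mathbb E}_tR(\pi_{t+k})$. Hence the current cost of experimentation satisfies
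$$L_t:=r(e_{t+1},\pi_t)-R(\pi_t)\le\sum_{k\ge1}\beta^k\big(R(\pi_t)-\tilde{\mathbb E}_tR(\pi_{t+k})\big).\tag{3}$$
In particular,
$$r(e_{t+1},\pi_t)\le R(\pi_t)/(1-\beta).\tag{4}$$
By (4), $r(e_{t+1},\Phi)\le C\int|\phi-\Phi|\,d\pi_t$. Since $r(\cdot,\Phi)$ has compact sublevel sets, there is a compact interval $E_0\supset e^*(I')$ such that $e_{t+1}\in E_0$ whenever $d(\pi_t)\le1$.

**Step 1: Actions under narrow beliefs.**

**Lemma 4.** *There are $w>0$ and a positive function $\omega$ such that every pair $(\pi,e)=(\pi_t,e_{t+1})$ with $t\ge1$ has the following property. For all $\gamma>0$ and all $[u,v]\subset I$ with $0\le v-u\le w$,*
$$\int\operatorname{dist}(\phi,[u,v])\,d\pi<\omega(\gamma)\quad\Longrightarrow\quad e^*(u)-\gamma\le e\le e^*(v)+\gamma.\tag{5}$$

*Proof.* Take $w\le1$. Let $\mu$ be the image of $\pi$ under the projection $\phi\mapsto\hat\phi$ onto $[u,v]$, and let $T=\int|\phi-\hat\phi|\,d\pi$. Run the agent's continuation strategy under the prior $\mu$. Denote the resulting posteriors by $\mu_k$, their variances by $V_k$, and the subjective expectation by $\tilde{\mathbb E}_\mu$. Put $z_k=\int(\phi-u)\,d\mu_k$, so that $V_k\le wz_k$.

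*Beliefs move slowly.* Let $p_\phi$ be the density of the next output in state $\phi$, and let $\bar p=\int p_\phi\,d\mu_k$. For a bounded function $H$ with mean $\bar H$ under $\mu_k$,
$$\int H\,d\mu_{k+1}-\bar H=\int(H-\bar H)(p_\phi/\bar p-1)\,d\mu_k.$$
By Cauchy–Schwarz, convexity of $\chi^2$, and (1), the conditional second moment of this increment is at most
$$\operatorname{Var}_{\mu_k}(H)\iint\chi^2(p_\phi\|p_\psi)\,d\mu_k\,d\mu_k\le C\operatorname{Var}_{\mu_k}(H)\,V_k.\tag{6}$$
Taking $H(\phi)=\phi$ gives $\tilde{\mathbb E}_\mu z_{k+1}^2\le(1+Cw^2)\tilde{\mathbb E}_\mu z_k^2$. Hence $\tilde{\mathbb E}_\mu V_k^2\le w^2(1+Cw^2)^kz_0^2$.

*Information has little value.* Myopic actions for beliefs on $[u,v]$ lie in $[e^*(u),e^*(v)]$. Let $\hat e$ be the myopic action for $\mu$, and let $H=\tilde Q_e(\hat e,\cdot)$. Then $\int H\,d\mu=0$, and $H$ is Lipschitz on $I$ with a uniform constant. Strong concavity in $e$ on $e^*(I)\times I$, together with (6), gives
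$$R(\mu)-\tilde{\mathbb E}_\mu R(\mu_k)=\tilde{\mathbb E}_\mu\big[r(\hat e,\mu_k)-R(\mu_k)\big]\le C\,\tilde{\mathbb E}_\mu\Big(\int H\,d\mu_k\Big)^2\le Ckw^2(1+Cw^2)^kz_0^2 .$$

*Passing from $\mu$ to $\pi$.* We have $|R(\pi)-R(\mu)|\le\overline\kappa T$. Consider any action $\alpha$ chosen as a function of the next $k$ outputs, and let $\hat\alpha$ be its projection onto $[e^*(u),e^*(v)]$. Then
$$r(\alpha,\phi)\ge r(\hat\alpha,\hat\phi)-\overline\kappa|\phi-\hat\phi|,$$
and $r(\hat\alpha,\hat\phi)$ is uniformly bounded. By (1), the laws of the $k$ outputs in states $\phi$ and $\hat\phi$ differ by at most $Ck|\phi-\hat\phi|$ in total variation. Taking expectations and then the infimum over $\alpha$ yields
$$\tilde{\mathbb E}_tR(\pi_{t+k})\ge\tilde{\mathbb E}_\mu R(\mu_k)-CkT.$$
Choose $w$ so that $\beta(1+Cw^2)\le(1+\beta)/2$. Then (3) gives, with constants independent of $w$,
$$L_t\le Cw^2z_0^2+CT.\tag{7}$$

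*Conclusion.* Suppose $e<e^*(u)$. The function $\int\tilde Q(\cdot,\phi)\,d\mu$ has slope at least $cz_0$ at $e^*(u)$ and bounded curvature on $e^*(I)$. Hence $r(e^*(u),\mu)-R(\mu)\ge cz_0^2$. Also, $\tilde Q_{e\phi}>0$ implies $r(e,\mu)-r(e^*(u),\mu)\ge r(e,u)$. Therefore
$$L_t\ge r(e,u)+cz_0^2-2\overline\kappa T.$$
For small $w$, comparison with (7) gives $r(e,u)\le CT$. By convexity and compactness, $r(e,u)$ is bounded away from zero over $u\in I$ and $|e-e^*(u)|\ge\gamma$. This proves the lower bound in (5). The upper bound is symmetric. ∎

Call a pair $(\pi,e)$ *restrained* if it has the property in Lemma 4. The premise of (5) is an open condition and its conclusion is a closed one, so restrained pairs form a closed set. Taking $u=v$ shows that the action is near $e^*(x)$ whenever the belief is near $\delta_x$, uniformly in $x\in I$.

It therefore remains to prove that $\mathbb P[\mathcal C]=1$, where $\mathcal C$ is the event that $W(\pi_t,\delta_x)\to0$ for some $x\in Z$.

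**Step 2: Intervals of stable beliefs.**

**Lemma 5.** *There is a deterministic open set $\mathcal N\subset\mathcal P$, containing $\delta_x$ for every $x\in\operatorname{int}Z$, such that almost surely outside $\mathcal C$, $\pi_t\notin\mathcal N$ for all large $t$.*

*Proof.* Fix $x\in\operatorname{int}Z$. We show that $\mathbb P[\mathcal C\mid\mathcal F_t]\ge1/2$ whenever $W_0:=W(\pi_t,\delta_x)$ is below a threshold that does not depend on the history. The union of the resulting open balls is then the required set, by Lévy's law.

Let $J\subset Z$ be a nondegenerate compact interval centered at $x$. Write $x_s$ and $V_s$ for the mean and variance of $\pi_s$. Choose $\gamma\le1$ so small that $W(\pi_s,\delta_x)\le\gamma$ implies that $\pi_s(J)\ge1/2$ and that $x_s$ lies in the middle half of $J$. Suppose $W_0\le\gamma$, and let $\tau$ be the first $s\ge t$ with $W(\pi_s,\delta_x)>\gamma$. All laws below are conditional on the history at $t$.

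*Subjective estimates.* Since $R$ is concave and nonnegative, $\tilde{\mathbb E}R(\pi_s)$ is nonincreasing and nonnegative. Summing (3) gives
$$\sum_{s\ge t}\tilde{\mathbb E}L_s\le R(\pi_t)\sum_kk\beta^k\le CW_0.\tag{8}$$
Given the history at $s$, the subjective covariance of $x_{s+1}$ and $q_{s+1}$ is at least $\underline\kappa V_s$. The variance of $q_{s+1}$ is at most $\operatorname{Var}\epsilon+\overline\kappa^2V_s$. Since $(x_s)$ is a subjective martingale, Cauchy–Schwarz gives
$$\tilde{\mathbb E}\sum_{s\ge t}\frac{\underline\kappa^2V_s^2}{\operatorname{Var}\epsilon+\overline\kappa^2V_s}\le\tilde{\mathbb E}\sum_{s\ge t}(x_{s+1}-x_s)^2\le W_0^2.\tag{9}$$
Thus $V_s\to0$ and $x_s$ converges, $\tilde{\mathbb P}$-almost surely. Apply the maximal inequality to the subjective martingale $W(\pi_s,\delta_x)^2$. It shows that $G=\mathcal C\cap\{\tau=\infty\}$ satisfies $\tilde{\mathbb P}[G]\ge1-W_0^2/\gamma^2$.

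*Forecast errors.* Fix $t\le s<\tau$, and write $e=e_{s+1}\in E_0$ and $e^\circ=e^*(x_s)$. We claim that
$$\big|\tilde Q_e(e^\circ,\phi)-\tilde Q_{e\phi}(e^\circ,x_s)(\phi-x_s)\big|\le C(\phi-x_s)^2\quad\text{on }\Theta .$$
On $J$, this is Taylor's theorem with Assumption 2(iii). Outside $J$, it holds because $\tilde Q_e(e^\circ,\cdot)$ grows at most linearly: by concavity it lies between two difference quotients in $e$, which are Lipschitz in $\phi$.

Using concavity everywhere and strong concavity on $E_0\times J$, we obtain
$$-L_s\le\int\big[\tilde Q(e,\phi)-\tilde Q(e^\circ,\phi)\big]d\pi_s\le CV_s|e-e^\circ|-c(e-e^\circ)^2 .$$
Hence $(e-e^\circ)^2\le C(L_s+V_s^2)$.

Let $\nu=\pi_s(\cdot\mid J)$. Both $|\int(\phi-x_s)\,d\nu|$ and $\int(\phi-x_s)^2d\nu$ are at most $CV_s$. Since $m(e^\circ,x_s)=0$,
$$\Big|\int m(e,\phi)\,d\nu\Big|+\int m(e,\phi)^2d\nu\le C\big(|e-e^\circ|+V_s\big).$$
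For bounded $b$, the expansion $\log f(y+b)-\log f(y)=bg(y)+O(b^2)$ and (1) give
$$\|f(\cdot+b)/f-1-bg\|_{L^2(f)}\le Cb^2.$$
Put $b=m(e,\phi)$ and integrate over $\nu$, using Minkowski's inequality. The forecast of $q_{s+1}$ under $\nu$ then has $\chi^2$-divergence at most $C(L_s+V_s^2)$ from the true conditional law. The same bound holds for its relative entropy.

*Change of measure.* Let $\tilde{\mathbb P}^J$ be the subjective law conditioned on the state lying in $J$, so that $\tilde{\mathbb P}^J\le2\tilde{\mathbb P}$. Its one-step forecasts are those just considered. Let $\mathbb P'$ follow $\tilde{\mathbb P}^J$ until $\tau$ and the true law afterwards. The chain rule, (8), and (9) give
$$\mathrm{KL}(\mathbb P'\|\mathbb P)\le C\,\tilde{\mathbb E}\sum_{t\le s<\tau}(L_s+V_s^2)\le CW_0 .$$
Also, $\mathbb P'[G]=\tilde{\mathbb P}^J[G]\ge1-2W_0^2/\gamma^2$. By Pinsker's inequality, $\mathbb P[G]\ge1/2$ when $W_0$ is small. ∎

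**Step 3: Dispersed beliefs are not sure to recur.**

**Lemma 6.** *Let $\mu_0\in\Delta(I)$ be a belief that is not a Dirac measure. Let $(\mu_n)$ be obtained from it by Bayesian updating on true outputs under adapted actions in $E_0$. Suppose that, almost surely, every $(\mu_n,e_{n+1})$ is restrained and every $\mu_n$ lies outside $\mathcal N$. Then, with positive probability, $\mu_0$ is not a limit point of $(\mu_n)$.*

*Proof.* Let $S$ be the support of $\mu_0$.

*Steering.* Consider points $y_-\le x\le y_+$ of $S$ and compact, possibly empty, sets
$$B_-\subset S\cap(-\infty,y_-),\qquad B_+\subset S\cap(y_+,\infty).$$
We claim that for any neighborhoods $U_\pm$ of $y_\pm$ and any $\zeta>0$, there is $n$ such that, with positive probability,
$$\mu_n(B_-)\le\zeta\mu_n(U_-)\quad\text{and}\quad\mu_n(B_+)\le\zeta\mu_n(U_+).\tag{10}$$

If output equals $\tilde Q(e,x)$ plus the mode of $f$, the log-likelihood of that observation is strictly single-peaked at $x$. Shrink $U_\pm$ if necessary. By compactness, every output close enough to this value favors each point of $U_\pm$ over each point of $B_\pm$ by a fixed margin, uniformly in $e\in E_0$. Any finite run of such outputs has positive probability, which proves the claim.

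Taking $y_\pm=x$ shows that $\mu_n$ enters any given neighborhood of $\delta_x$ with positive probability. Since $\mu_n\notin\mathcal N$, it follows that $S\cap\operatorname{int}Z=\emptyset$.

*Finding a trap.* The set $(\mathbb R\setminus S)\cup(\operatorname{int}S\setminus Z)$ is therefore dense. Label each of its points $z$ as follows.

- If $z<\min S$, it is *up*. If $z>\max S$, it is *down*.
- If $z\in\operatorname{int}S\setminus Z$, it is *up* when $\Gamma(z)>0$ and *down* otherwise.
- If $z$ lies in a bounded component $(x',y')$ of $\mathbb R\setminus S$, it is *up* when $K(e^*(x'),y')\ge K(e^*(x'),x')$ and *down* otherwise.

Take a finite grid of labeled points, running from below $S$ to above $S$, with mesh less than $\min\{w,\operatorname{diam}S\}$. Some up point $z$ is immediately followed by a down point $z'$. They cannot lie in the same component of $\mathbb R\setminus S$, so there is $x\in S\cap(z,z')$. Put
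$$u=\min(S\cap[z,z']),\qquad v=\max(S\cap[z,z']),$$
$$B_-=S\cap(-\infty,z],\qquad B_+=S\cap[z',\infty).$$
We claim that there are $y_\pm\in S$ with $z<y_-\le x\le y_+<z'$ and
$$K(e,y_\pm)>K(e,\phi)\quad\text{for all }\phi\in B_\pm,\ e\in[e^*(u),e^*(v)].\tag{11}$$
There are three cases for $y_-$.

- If $z<\min S$, then $B_-$ is empty. Take $y_-=x$.
- If $z\in\operatorname{int}S$, then $u=z$. Take $y_-$ slightly above $z$ with $m(e^*(z),y_-)>0$. By Lemma 1, $m(e,y_-)>0$ for all $e\ge e^*(u)$, so $K(e,\cdot)$ is strictly increasing up to $y_-$.
- If $z$ lies in a gap $(x',y')$, take $y_-=y'=u$. Lemma 1 gives $K(e,y')>K(e,x')$ for $e\ge e^*(y')$. Single-peakedness extends this to all $\phi\le x'$.

The choice of $y_+$ is symmetric. In the case of a gap, it uses the contrapositive of Lemma 1.

*Staying in the trap.* By compactness, (11) holds with a margin $c>0$ when $y_\pm$ is replaced by any point of a small neighborhood $U_\pm$ and the action interval is widened by a small $\gamma$. Apply Lemma 2 with $\eta=\min\{c/4,1/2\}$, starting from a date $n$ at which (10) holds. With conditional probability at least $1/2$,
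$$\mu_{n+k}(B_\pm)\le\zeta e^{2N-ck/2}$$
for every $k$ such that $e_{n+1},\dots,e_{n+k}$ lie in the widened interval.

Choose $\zeta$ with $2\zeta e^{2N}\operatorname{diam}I<\omega(\gamma)$. Then (5) keeps the next action in the widened interval as well, so the bound holds for all $k$ by induction. On this event, every limit point of the beliefs is supported on $[u,v]$. Since $v-u<\operatorname{diam}S$, none of them equals $\mu_0$. ∎

**Step 4: Dispersed beliefs are rare.**

Define
$$h(\pi)=\min\Big\{1,\ \min_{x\in I}W(\pi,\delta_x)\Big\},\qquad\tau_t^\theta=\inf\{s\ge t:\pi_s\in\mathcal N\text{ or }d(\pi_s)>\theta\}.$$
By Lemmas 3 and 5, for every $\theta>0$, almost surely outside $\mathcal C$ we have $\tau^\theta_t=\infty$ for all large $t$.

**Lemma 7.** *For every $\eta>0$, there are $\theta\in(0,1]$ and $N$ such that, after every history of length $t\ge1$, with conditional probability at least $1-\eta$,*
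$$\sum_{s=t}^{t+n-1}\mathbf 1_{\{s<\tau_t^\theta\}}h(\pi_s)\le N+\eta n\quad\text{for all }n.\tag{12}$$
*Consequently, $\frac1t\sum_{s\le t}h(\pi_s)\to0$ almost surely outside $\mathcal C$.*

*Proof.* We first show that for some integer $j$, with $\theta=1/j$ and $n=j$, the sum in (12) has conditional expectation at most $\eta j/2$ after every history.

Suppose not. For each $j$, choose a violating history, of length $t_j$. Conditionally on it, define the subprobability measure
$$\rho_j=\frac1j\sum_{s=t_j}^{t_j+j-1}\mathbb P\big[(\pi_s,e_{s+1})\in\cdot\,,\ s<\tau_{t_j}^{1/j}\big].$$
Its mass lies within distance $1/j$ of the compact set $\Delta(I)\times E_0$. A subsequence therefore converges weakly to a measure $\rho$ on that set, with $\int h\,d\rho\ge\eta/2$. The restrained pairs with belief outside $\mathcal N$ form a closed set that carries each $\rho_j$, so it also carries $\rho$.

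For bounded continuous $F$ on $\mathcal P$, let $PF(\pi,e)$ be the true expectation of $F$ at the next posterior. This function is bounded and continuous. Telescoping up to the stopping time gives
$$\Big|\int(PF-F)\,d\rho_j\Big|\le\frac{2\|F\|_\infty}{j}.$$
Hence $\int PF\,d\rho=\int F\,d\rho$.

Normalize $\rho$ and build a Markov chain as follows. Draw $\mu_0$ from the belief marginal of $\rho$, draw $e_{n+1}$ from the conditional distribution $\rho(\cdot\mid\mu_n)$, and update on true outputs. The last identity says that this chain is stationary.

By Poincaré's recurrence theorem, applied to a countable base of $\Delta(I)$, the belief $\mu_0$ is almost surely a limit point of $(\mu_n)$. For almost every $\mu_0$, the chain started there satisfies the conditions that Lemma 6 imposes on the process. Hence $\mu_0$ is almost surely a Dirac measure. This gives $\int h\,d\rho=0$, a contradiction.

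Now divide the dates from $t$ onward into blocks of length $j$. The block sums in (12) lie in $[0,j]$ and have conditional means at most $\eta j/2$. Inequality (2) yields (12).

Finally, the event that $\tau_t^\theta=\infty$ and the upper limit of the averages exceeds $\eta$ has probability at most $\eta$. Let $t\to\infty$ and then $\eta\to0$ to obtain the last claim. ∎

**Step 5: One-sided barriers.**

Let $D$ be the set of $x\in I$ for which $\delta_x$ is a limit point of $(\pi_t)$. It is compact, and by Lemma 7 it is almost surely nonempty outside $\mathcal C$.

**Lemma 8.** *Almost surely outside $\mathcal C$, every $x\in D$ with $\Gamma(x)<0$ equals $\max D$, and every $x\in D$ with $\Gamma(x)>0$ equals $\min D$.*

*Proof.* We prove the first claim. The second is symmetric, since $\Gamma(x)>0$ implies $x<\Phi$.

Fix rationals $y$ and $\gamma>0$ such that
$$[y-\gamma,y+4\gamma]\subset I',\qquad y-\gamma\le\Phi,\qquad m(e^*(y+4\gamma),y-\gamma)<0.\tag{13}$$
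Put $U=[y-\gamma,y+\gamma]$ and $B=I'\cap[y+2\gamma,\infty)$. Call $e\in E_0$ *low* if $e\le e^*(y+4\gamma)$. By Lemma 1, the difference $\min_UK(e,\cdot)-\max_BK(e,\cdot)$ is at least some $c>0$ for low $e$. It is at least $-C$ for all $e\in E_0$.

There is $h_0>0$ such that $e_{s+1}$ is low whenever $h(\pi_s)<h_0$ and $\pi_s(B)\le1/2$. Indeed, $\pi_s$ is then close to some $\delta_x$ with $x\in I$. The bound on $\pi_s(B)$ forces $x\le y+3\gamma$, and Lemma 4 applies.

Apply Lemmas 2 and 7 from date $t$ with $\eta\le1/4$. Both bounds hold with conditional probability at least $1/2$. Suppose they do, that $\tau_t^\theta=\infty$, and that $\pi_s(B)\le1/2$ for $t\le s<t+n$. Then at most $(N+\eta n)/h_0$ of the next $n$ actions are not low, so
$$\log\frac{\pi_{t+n}(B)}{\pi_{t+n}(U)}\le\log\frac{\pi_t(B)}{\pi_t(U)}-cn+\Big(2+\frac{c+C}{h_0}\Big)(N+\eta n).$$
Choose $\eta$ so that the coefficient of $n$ is at most $-c/2$. If $\pi_t(U)$ exceeds a fixed threshold close to one, induction shows that $\pi_s(B)$ stays below $1/2$ and tends to zero.

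At every such date $t\ge t_0$, the event $\{\pi_s(B)\to0\}\cup\{\tau_{t_0}^\theta<\infty\}$ thus has conditional probability at least $1/2$. Apply Lévy's law for each $t_0$. Almost surely outside $\mathcal C$, and simultaneously for all rational pairs satisfying (13),
$$\limsup_t\pi_t(U)=1\quad\Longrightarrow\quad\pi_t(B)\to0.$$

If $x\in D$ and $\Gamma(x)<0$, then (13) holds for arbitrarily small $\gamma$ and some $y$ with $|y-x|<\gamma$. Hence $\max D\le x+3\gamma$. Let $\gamma\to0$. ∎

**Step 6: Beliefs converge.**

Fix a path outside $\mathcal C$ on which all the preceding almost sure conclusions hold. We derive a contradiction, which proves $\mathbb P[\mathcal C]=1$.

The actions on this path are bounded. Let $\sigma_t$ be the empirical distribution of $e_1,\dots,e_t$, and write $K(\sigma,\phi)=\int K(e,\phi)\,d\sigma(e)$. If $\sigma_{t_j}\to\sigma$, then $\ell_{t_j}/t_j\to K(\sigma,\cdot)$ uniformly on $I'$ by Lemma 2. As in Berk (1966), full support and Lemma 3 then imply that
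$$\pi_{t_j}\text{ concentrates on the maximizers of }K(\sigma,\cdot)\text{ in }I'.\tag{14}$$

Let $\underline x=\min D$ and $\overline x=\max D$. By Lemma 7, $h(\pi_t)\to0$ along a set of dates of density one. Along these dates, $\pi_t$ approaches $\{\delta_x:x\in D\}$. By Lemma 4, every limit point of $(\sigma_t)$ is therefore supported on $[e^*(\underline x),e^*(\overline x)]$.

Take a subsequence along which $\pi_t\to\delta_{\underline x}$ and $\sigma_t\to\sigma$. By (14), $\underline x$ is an interior maximizer of $K(\sigma,\cdot)$, so
$$\int K_\phi(e,\underline x)\,d\sigma(e)=0.\tag{15}$$
The integrand has the sign of $m(e,\underline x)$, which is at least $\Gamma(\underline x)$ on the support of $\sigma$. Hence $\Gamma(\underline x)\le0$. Likewise, $\Gamma(\overline x)\ge0$. Together with Lemma 8, this gives $D\subset Z$.

In particular, $\Gamma(\underline x)=0$ and $\underline x<\Phi$. By Lemma 1, $m(e,\underline x)>0$ for $e>e^*(\underline x)$. So the only limit point of $(\sigma_t)$ that can satisfy (15) is $\sigma^\circ=\delta_{e^*(\underline x)}$, and the subsequence above shows that $\sigma^\circ$ is a limit point. If $\sigma_t\to\sigma^\circ$, then (14) and Lemma 3 put the path in $\mathcal C$. Hence $\sigma_t$ does not converge to $\sigma^\circ$.

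The function $K(\sigma^\circ,\cdot)$ has the unique maximizer $\underline x$, where its second derivative is negative. Moreover, $K(\sigma,\cdot)$ depends continuously on $\sigma$ in $C^2(I')$. On a small closed ball $\mathcal O$ around $\sigma^\circ$, the maximizer $y(\sigma)$ is therefore unique and uniformly continuous. Take $\mathcal O$ so small that $\sigma_t$ lies outside it infinitely often.

The steps of $\sigma_t$ tend to zero. There are thus arbitrarily late passages within $\mathcal O$ whose starting points tend to $\sigma^\circ$ and whose endpoints tend to some $\sigma'\ne\sigma^\circ$. Since $\sigma'$ does not satisfy (15), we have $y(\sigma')\ne\underline x$.

Along these passages, the steps of $y(\sigma_t)$ also tend to zero. So every point between $\underline x$ and $y(\sigma')$ equals $y(\sigma'')$ for some limit point $\sigma''\in\mathcal O$ of $(\sigma_t)$. By (14) and Lemma 3, each such point belongs to $D$.

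Thus $D\subset Z$ contains a nondegenerate interval, and so $\pi_t\in\mathcal N$ infinitely often. This contradicts Lemma 5. ∎

#### A.2.2 Proof of Theorem 2

Zeros of $\Gamma$ with $\lambda\neq1$ are isolated, and hence countable. It suffices to fix one such zero $p$, write $\lambda=\lambda(p)$, and argue on the event $\{\phi_\infty=p\}$. Constants hidden in $O(\cdot)$ and $\asymp$ may depend on the path.

*Reduction to a scalar recursion.* Let $\iota=-\mathcal L''(0)\,\tilde Q_\phi(e^*(p),p)^2>0$. We have
$$\ell_t''(\phi)=\sum_{s\le t}\big[g'(\epsilon_s+m)\tilde Q_\phi^2-g(\epsilon_s+m)\tilde Q_{\phi\phi}\big],$$
where $m$ and the derivatives of $\tilde Q$ are evaluated at $(e_s,\phi)$. Note that $e_s\to e^*(p)$ and $\mathbb Eg(\epsilon)=0$. Apply the strong law to $g(\epsilon_s)$, $|g(\epsilon_s)|$, $g'(\epsilon_s)$, and $\sup_{|b|\le1/k}|g'(\epsilon_s+b)-g'(\epsilon_s)|$ for each $k$. This shows that $\ell_t''(\phi)/t\to-\iota$ as $(t,\phi)\to(\infty,p)$.

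By Lemmas 2 and 3, the maximizer $y_t$ of $\ell_t$ on $I'$ tends to $p$, and the posterior mass and second moment outside any neighborhood of $p$ vanish exponentially. Near $p$, the posterior density is bounded above and below by multiples of normal densities centered at $y_t$ with variances of order $1/t$. Hence $W(\pi_t,\delta_{y_t})^2\asymp\operatorname{Var}(\pi_t)\asymp1/t$.

Put $S_t=\ell_t'(p)$. Then $S_t=(\iota+o(1))\,t\,(y_t-p)$, so
$$W(\pi_t,\delta_p)\asymp|S_t|/t+t^{-1/2}.\tag{16}$$

On $E_0\times I'$, we have $r(e,\phi)\asymp(e-e^*(\phi))^2$. Therefore $R(\pi_t)\le r(e^*(y_t),\pi_t)=O(1/t)$, and (4) gives $e_{t+1}=e^*(y_t)+O(t^{-1/2})$. Write
$$S_{t+1}=S_t+b_t+\xi_{t+1},\qquad b_t=K_\phi(e_{t+1},p).$$
Expanding $b_t=-\mathcal L'(m(e_{t+1},p))\,\tilde Q_\phi(e_{t+1},p)$ yields
$$b_t=(\lambda+o(1))S_t/t+O(t^{-1/2}).$$

The $\xi_t$ are martingale differences. Because $m(\cdot,p)$ is bounded, after every history their conditional variances are bounded away from zero and their conditional fourth moments are bounded above.

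Fix $\eta>0$. Up to a null set, $\{\phi_\infty=p\}$ is covered by the increasing events
$$G_j=\big\{|b_t-\lambda S_t/t|\le\eta|S_t|/t+j/\sqrt t\ \text{ for all }t\ge j\big\}.$$
Fix a large $j$.

*Upper bound.* From date $j$ until the inequality defining $G_j$ first fails,
$$\mathbb E[S_{t+1}^2\mid\mathcal F_t]\le\Big(1+\frac{2\lambda+4\eta}t\Big)S_t^2+C .$$
Let $\alpha=\max\{1,2\lambda\}+5\eta$. The process $t^{-\alpha}S_t^2+C\sum_{s>t}s^{-\alpha}$, stopped at that failure, is a nonnegative supermartingale. Hence $S_t=O(t^{\alpha/2})$ almost surely on $G_j$. As $\eta$ is arbitrary, $|S_t|\le t^{\max\{1/2,\lambda\}+o(1)}$. By (16), this settles the case $\lambda\le1/2$.

*Lower bound.* Let $\lambda>1/2$, and take $\eta$ so small that $\alpha':=\lambda-2\eta>1/2$.

We first show that $\limsup|S_t|/\sqrt t=\infty$ almost surely on $G_j$. Otherwise $b_t=O(t^{-1/2})$, so $M_t=\sum_{s\le t}\xi_s$ is $O(\sqrt t)$. An increment of $M$ over $n$ periods has conditional mean zero, variance at least $cn$, and fourth moment at most $Cn^2$. It therefore exceeds $c_1\sqrt n$ with conditional probability at least $c_1$, for some $c_1>0$.

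Split $(t,2t]$ into $k$ equal blocks. Then $M_{2t}-M_t\ge c_1\sqrt{kt}$ with conditional probability at least $c_1^k$. By the conditional Borel–Cantelli lemma, this happens infinitely often along $t=k2^i$, for every $k$. So $M_t=O(\sqrt t)$ has probability zero.

Next, suppose that $S_t\ge\Lambda\sqrt t$ at some $t\ge j$, where $\Lambda\ge2j/\eta$. The negative case is symmetric. Let $\Pi_s=\prod_{i=t}^{s-1}(1+\alpha'/i)$. Then
$$\Pi_s\ge(s/t)^{1/2},\qquad\Pi_s\ge c(s/t)^{\alpha'},\qquad\sum_{s>t}\Pi_s^{-2}\le Ct.$$
For large $\Lambda$, Kolmogorov's inequality shows that, with conditional probability at least $1/2$, all partial sums of $\sum_{s>t}\xi_s/\Pi_s$ are at least $-\Lambda\sqrt t/2$.

On this event and $G_j$, induction gives $S_s\ge\Lambda\sqrt t\,\Pi_s/2$ for all $s\ge t$. Indeed, this bound implies $S_s\ge\Lambda\sqrt s/2$. Hence $b_s\ge\alpha'S_s/s$, and so
$$\frac{S_{s+1}}{\Pi_{s+1}}\ge\frac{S_s}{\Pi_s}+\frac{\xi_{s+1}}{\Pi_{s+1}}.$$

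By Lévy's law, $\liminf|S_t|/t^{\alpha'}>0$ almost surely on $G_j$. If $\lambda>1$, this contradicts $S_t=o(t)$ for small $\eta$, so $\mathbb P[\phi_\infty=p]=0$. If $1/2<\lambda<1$, it gives $|S_t|=t^{\lambda+o(1)}$, and (16) completes the proof. ∎

#### A.2.3 Proof of Proposition 1

Take $E$, $\Theta$, $A$, $\tilde a$, and the noise as in Example 2. Let $\Phi=3$, let $c(\cdot)$ be $\zeta$-flat, and set
$$Q=(1-e)(4a+2^\phi)+e\,(1984a+513-2^{9-\phi})-c(e).$$
Then
$$m(e,\phi)=(1-e)(4-2^\phi)+512\,e\,(2^{-\phi}-4),\qquad\tilde Q_e=H(\phi)-c'(e),$$
where $H(\phi)=513-2^{9-\phi}-2^\phi$. We have $H(0)=0$ and $H'\ge16\log2$ on $\Theta$. The standing conditions hold, as does Assumption 2 with $\phi_*=-2$. However, $Q_{ea}=1980>0$. The constants $\gamma,c_0,c_1,C$ below do not depend on $\zeta$ or on the prior.

*States near zero fit badly.* Here $K=\text{const}-m^2/2$. Since $3^2>(2^2+3.5^2)/2$, we have
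$$K(e,0)<\tfrac12\big[K(e,-1)+K(e,1)\big]\quad\text{for }e\in\{0,1\}.$$
Let $U=[-\gamma,\gamma]$ and $U_\pm=U\pm1$. By continuity, there are $\gamma\in(0,1/2)$ and $c_0>0$ such that
$$K(e,\phi)-\tfrac12\big[K(e,\psi_-)+K(e,\psi_+)\big]\le-c_0\tag{17}$$
for all $\phi\in U$, $\psi_\pm\in U_\pm$, and $e\notin[\gamma,1-\gamma]$. For all other actions, the left side is at most $C$.

*The stable belief is unique.* Let $\zeta<\gamma$ be small. For $\phi\le-\gamma/2$ we have $e^*(\phi)<\zeta$, and so $\Gamma(\phi)>0$. For $\phi\ge\gamma/2$ we have $e^*(\phi)>1-\zeta$, and so $\Gamma(\phi)<0$. In between, $m$ decreases in both arguments, so $\Gamma$ is strictly decreasing. Thus $Z=\{p\}$ with $|p|<\gamma/2$.

*Intermediate actions are rare.* The myopic action satisfies $c'(e_{t+1})=\int H\,d\pi_t$. It lies in $[\zeta,1-\zeta]$ only if $|\int H\,d\pi_t|\le\zeta$.

Given $\mathcal F_{t-1}$, regard $\int H\,d\pi_t$ as a function $F(q_t)$. With normal noise,
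$$F'(q_t)=\operatorname{Cov}_{\pi_t}\big(H,\tilde Q(e_t,\cdot)\big)\ge c_1\operatorname{Var}_{\pi_t}(H)\ge0 .$$
If $|F(q_t)|\le\zeta$ and $\pi_t(U)\le1/2$, then
$$\operatorname{Var}_{\pi_t}(H)\ge\tfrac12\inf_{\phi\notin U}H(\phi)^2-\zeta^2,$$
which is bounded away from zero for small $\zeta$. Since $F$ is increasing, the outputs with both properties form a set of Lebesgue measure at most $C\zeta$. Therefore
$$\mathbb P\big[e_{t+1}\in[\zeta,1-\zeta],\ \pi_t(U)\le1/2\ \big|\ \mathcal F_{t-1}\big]\le C\zeta .$$

*Conclusion.* By (2), with probability at least $1-\eta/2$, there are at most $N+2C\zeta n$ such dates up to $n$, for every $n$. Fix $\zeta$ small, independently of $\eta$, and combine this bound with (17) and Lemma 2. We obtain $N'$, independent of the prior, such that the following holds with probability at least $1-\eta$. Whenever $\pi_s(U)\le1/2$ for all $s<n$,
$$\sup_U\ell_n\le\tfrac12\Big(\inf_{U_-}\ell_n+\inf_{U_+}\ell_n\Big)+N'-\frac{c_0n}2,$$
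and consequently
$$\pi_n(U)\le\frac{\pi_0(U)}{\min\{\pi_0(U_-),\pi_0(U_+)\}}\;e^{N'-c_0n/2}.$$
Choose a prior with a smooth, bounded, positive density for which the fraction is at most $e^{-N'}/2$. By induction, the bound holds for all $n$, and $\pi_n(U)\to0$. ∎
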